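# Equilibrium Selection by Robust Mediators: An Impossibility and a Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mediator collects reported types and suggests actions, with no power to pay or compel. Kearns, Pai, Rogers, Roth and Ullman used differential privacy to build prior-free mediators that steer a large game to *some* approximate equilibrium. We ask when a mediator with unlimited computation can steer it to the *best* one, in finite private-value games with payoffs in $[0,1]$.

In general it cannot. For every $\eta\in(0,1]$ and large $n$, we give an $n$-player, two-action game with influence $1/n$ in which every type profile has a strict equilibrium of constant welfare, yet any mediator with incentive error $\eta$ has welfare $O(\sqrt\eta+1/n)$ at some profile.

Suppose instead that influence is at most $\lambda$, where $\lambda\ge 1/n$, and that payoffs can be recovered in expectation from a $B$-bit random summary of play, as in random matching and congestion games. Then a mediator that verifies types can match the best correlated equilibrium with incentive error and welfare loss $O((\lambda B)^{1/3})$. Without verification, it can match the best Nash equilibrium of a $k$-action game with error $\tilde O((\lambda B\log k)^{1/3})$. For small $\lambda$, both bounds are optimal in the worst case whenever they are below one, the second up to a factor $O(\log^{2/3}(1/\lambda))$. The reduction through privacy cannot certify an error below order $\min\{1,(\lambda B)^{1/4}\}$.

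## 1 Introduction

A routing app, or a clearinghouse that participants are free to ignore, can only give advice. One reason to build such a service is that the underlying game has good and bad equilibria, and advice might lead the players to a good one. Which equilibria are good depends on private information, however, and a player may prefer to withhold hers.

Kearns et al. (2015) showed that advice can be made incentive compatible, without a prior, in games where each player has little influence on the others. They distinguish *strong* mediators, which a player can avoid but cannot deceive, from *weak* mediators, to which she can also lie. For games with influence $1/n$ and $k$ actions, their strong mediator has error $\tilde O(\sqrt k\,n^{-1/4})$. It gives the designer no say in which equilibrium is played. Their closing discussion asks whether a mediator can reach high-welfare equilibria, and points to computational hardness as the obstacle. It also argues that a substantially more accurate mediator would need a technique other than privacy.

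We show that incentives are an obstacle even when computation is free.

**Theorem** (Informal). *There are two-action games with influence $1/n$ that have an equilibrium of constant welfare at every type profile, but in which mediators with sufficiently small incentive error obtain almost no welfare on average.*

The example uses payoffs that depend on the action profile in a complicated way. Many games are simpler. In a random matching game, the action of one random player gives an unbiased estimate of everyone's payoff. In a congestion game, one random bit about one random facility does nearly the same. We call such an estimate a *summary*, and show that its length determines the worst-case cost of selecting an equilibrium.

**Theorem** (Informal). *Consider games with small influence $\lambda\ge1/n$, at most $k$ actions and a $B$-bit summary. Count both incentive error and lost welfare as error, and cap all rates at one. The optimal worst-case error of a strong mediator is $\Theta((\lambda B)^{1/3})$. That of a weak mediator, measured against the best Nash equilibrium, is $\tilde\Theta((\lambda B\log k)^{1/3})$.*

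Neither rate depends on the number of types. The mediators that attain them keep only the law of the summary stable, rather than the joint law of all suggestions. This departure from privacy is necessary. In two-action matching games the optimal error is $\Theta(n^{-1/3})$, while the route through joint differential privacy cannot certify less than $\Omega(n^{-1/4})$.

Section 3 describes a general mediator and reduces its incentive properties to a stability condition. Sections 4 and 5 verify the condition for strong and weak mediators. Section 6 gives the lower bounds, and Section 7 discusses consequences and open questions.

### 1.1 Related Work and Discussion

**Mediators.** The closest positive result is due to Cummings, Kearns, Roth and Wu (2015). Their private weak mediator optimizes a linear objective over the Nash equilibria of a $d$-dimensional aggregative game. A matching game with heterogeneous players can need an aggregator of dimension linear in $n$, which makes their bound vacuous. Table 1 compares the guarantees. Unlike the main mediators of Kearns et al., ours are not computationally efficient.

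| Source | Games | Mediator | Error | Competes with |
|---|---|---|---|---|
| Kearns et al. | All, $\lambda=1/n$ | Strong | $\tilde O(\sqrt k\,n^{-1/4})$ | No benchmark |
| Kearns et al. | Congestion | Weak | $\tilde O((mn\sigma^2)^{1/4})$ | No benchmark |
| Cummings et al. | Aggregative, $\lambda=1/n$ | Weak | $\tilde O(\sqrt d\,n^{-1/3})$ | Best Nash, linear objective |
| This paper | Pairwise matching | Strong | $\Theta((\log k/n)^{1/3})$ | Best correlated |
| This paper | Pairwise matching | Weak | $\tilde\Theta((\log^2k/n)^{1/3})$ | Best Nash |
| This paper | Congestion, $\sigma\ge1/n$ | Weak | $\tilde O((m\sigma)^{1/3})$ | Best Nash |

*Table 1. Congestion games have $m$ facilities and loss sensitivity $\sigma$, and costs are divided by $m$. Rates are capped at one.*

**Welfare.** Barman and Ligett (2015) show that finding correlated equilibria with nontrivial welfare is computationally hard. Our lower bounds use no complexity assumption. They are closer in spirit to Mailath and Postlewaite (1990), where voluntary participation prevents the provision of a public good.

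**Stability.** We combine several known ideas. Strongly convex regularization makes optimizers stable (Bousquet and Elisseeff, 2002), and the exponential mechanism is an instance of entropy regularization (Huang and Kannan, 2012). Scoring an outcome by its distance from the input is the inverse sensitivity method (Asi and Duchi, 2020). Stabilizing a small view of the output appears in marginal differential privacy (Kannan et al., 2015) and private prediction (Dwork and Feldman, 2018). Section 5 uses chaining (Dudley, 1967).

**Lower Bounds for Privacy.** Functions that peak at codewords were used by De (2012). Random sign vectors and replicated individuals are standard in reconstruction arguments following Dinur and Nissim (2003). Here these devices also yield bounds for mediators that promise no privacy.

## 2 Model and Preliminaries

There are $n$ players. Player $i$ has a finite type set $\mathcal T_i$, an action set $A_i$ of size at most $k$ (with $k\ge2$), and a payoff $u_i(\tau_i,a)\in[0,1]$. Write $\mathcal T=\prod_i\mathcal T_i$, and let $d$ be Hamming distance. The game is *$\lambda$-large* if changing one player's action changes any other player's payoff by at most $\lambda$. We always take $1/n\le\lambda\le1$.

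### 2.1 Solution Concepts

A distribution over action profiles is an *$\eta$-correlated equilibrium* at $\tau$ if no player gains more than $\eta$ in expectation by applying a map $A_i\to A_i$ to her action. A Nash equilibrium is a product distribution with this property for $\eta=0$. *Welfare* is $W(\tau,a)=\frac1n\sum_iu_i(\tau_i,a)$.

A *selection rule* $\pi$ assigns an exact correlated equilibrium $\pi(\tau)$ to each profile. Its value is $v(\tau)=\mathbb E_{a\sim\pi(\tau)}W(\tau,a)$. The rule is arbitrary, so its value may jump when one type changes.

### 2.2 Mediated Games

A mediator $\mathcal M$ receives from each player a type or the opt-out report $\bot$. It draws an action profile and shows each player her own coordinate. *Good behavior* means reporting truthfully and obeying.

The *incentive error* of $\mathcal M$ is the largest expected gain from a unilateral deviation from good behavior, over all players and all type profiles. Against a *strong* mediator, a player may report truthfully and play any function of her suggestion, or report $\bot$ and play a fixed action. Against a *weak* mediator, she may also report any type and play any function of her suggestion. Thus incentive error $\eta$ means that good behavior is an $\eta$-approximate ex-post Nash equilibrium.

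The *welfare loss* against $\pi$ is $\max_\tau\{v(\tau)-\mathbb E_{a\sim\mathcal M(\tau)}W(\tau,a)\}$.

A mediator is *$(\varepsilon,\delta)$-jointly differentially private* if
$$\Pr[\mathcal M(\tau)_{-i}\in S]\le e^\varepsilon\Pr[\mathcal M(\tau')_{-i}\in S]+\delta$$
for every event $S$ and all reports $\tau,\tau'$ that differ only at $i$. The two laws are then within total variation distance $\varepsilon+\delta$.

### 2.3 Summaries

**Definition 1.** A $\lambda$-large game has a *$B$-bit summary*, for an integer $B\ge1$, if there are a random seed $\omega$, a map $z(\omega,a)$ into a set of size $2^B$, and functions $g_i$ with values in $[0,1]$ such that
$$\big|u_i(t,(c,a_{-i}))-\mathbb E_\omega\, g_i(t,c,\omega,z(\omega,a))\big|\le\lambda$$
for every player $i$, type $t$, action $c$ and action profile $a$.

The seed is not counted in $B$. Every game has the trivial summary $z=a$. Two classes have much shorter ones.

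*Matching games.* In a *pairwise matching game*, $u_i(t,a)=\frac1n\sum_{j=1}^ng_{ij}(t,a_i,a_j)$ with each $g_{ij}\in[0,1]$. No symmetry is assumed. Let $\omega$ be a uniformly random player and $z$ her action. Then $\lambda=1/n$ and $B=\lceil\log_2k\rceil$.

*Congestion games.* There are $m$ facilities, with losses in $[0,1]$ that change by at most $\sigma$ when the load changes by one. An action is a set of facilities, and its cost is the sum of their losses. Give an action payoff $1-\text{cost}/2m$ if it is feasible for the player's type, and payoff zero otherwise. Let $\omega$ consist of a uniform facility and a uniform threshold in $[0,1]$, and let $z$ say whether the facility's loss exceeds the threshold. Then $\lambda=\max\{\sigma,1/n\}$, $B=1$ and $k\le2^m$.

## 3 Stable Lotteries and Incentives

Our mediator suggests the selected equilibrium of a nearby, fictitious type profile. It chooses a lottery over such profiles, trading distance from the reports against a regularizer. The parameters are a selection rule $\pi$, an integer $R\ge1$, and a continuous function $\Phi$ from lotteries on $\mathcal T$ to $[0,1]$. Put $\alpha=\lambda R$, and define
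$$U_{i,t,c}(\hat\tau)=\mathbb E_{\hat a\sim\pi(\hat\tau)}\,u_i(t,(c,\hat a_{-i})).$$

**Algorithm** SELECT

1. Replace each report $\bot$ by a fixed default type. Call the resulting profile $\tau$.
2. Draw $\rho$ uniformly from $\{1,\dots,R\}$, and set the welfare tier
$$q=q_\rho(\tau):=\max\{\lfloor v(\hat\tau)/\alpha\rfloor: d(\tau,\hat\tau)\le\rho\}.$$
3. Among lotteries on $\{\hat\tau:v(\hat\tau)\ge q\alpha\}$, let $\nu_{\tau,q}$ minimize
$$F_\tau(\nu)=\mathbb E_{\hat\tau\sim\nu}\,d(\tau,\hat\tau)-R\,\Phi(\nu).$$
4. Draw $\hat\tau\sim\nu_{\tau,q}$ and $\hat a\sim\pi(\hat\tau)$.
5. If $\hat\tau_i=\tau_i$, suggest $a_i=\hat a_i$. Otherwise suggest the first action $c$ that maximizes $U_{i,\tau_i,c}(\hat\tau)$.

We measure the difference between two lotteries by the Jensen gap
$$J_\Phi(\nu,\nu')=\Phi\Big(\frac{\nu+\nu'}2\Big)-\frac{\Phi(\nu)+\Phi(\nu')}2.$$

**Lemma 2.** *Let $d(\tau,\tau')\le1$.*

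1. *On input $\tau$, we have $\mathbb E\,d(\tau,\hat\tau)\le2R$.*
2. *$\Pr_\rho[q_\rho(\tau)\ne q_\rho(\tau')]\le2/(\alpha R)$.*
3. *$J_\Phi(\nu_{\tau,q},\nu_{\tau',q})\le1/R$ for every nonempty tier $q$.*

*Proof.* Step 3 allows a point mass within distance $\rho\le R$ of $\tau$, and $R\Phi$ takes values in $[0,R]$. This proves the first claim.

For the second, both $q_\rho(\tau)$ and $q_\rho(\tau')$ lie between $q_{\rho-1}(\tau)$ and $q_{\rho+1}(\tau)$. The nonnegative integers $q_{\rho+1}(\tau)-q_{\rho-1}(\tau)$ sum over $\rho$ to at most $2/\alpha$. So at most $2/\alpha$ of them are nonzero.

For the third, write $\nu,\nu'$ for the two minimizers. The distance term is linear in the lottery, so
$$F_\tau(\nu)\le F_\tau\Big(\frac{\nu+\nu'}2\Big)=\frac{F_\tau(\nu)+F_\tau(\nu')}2-R\,J_\Phi(\nu,\nu').$$
Since $|F_\tau-F_{\tau'}|\le1$ everywhere,
$$2R\,J_\Phi(\nu,\nu')\le F_\tau(\nu')-F_\tau(\nu)\le F_{\tau'}(\nu')-F_{\tau'}(\nu)+2\le2.\qquad\square$$

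Call a function $h:\mathcal T\to[0,1]$ *$\xi$-controlled* if $|\mathbb E_\nu h-\mathbb E_{\nu'}h|\le\xi$ whenever $J_\Phi(\nu,\nu')\le1/R$.

**Theorem 3.** *In a $\lambda$-large game, SELECT has welfare loss at most $5\alpha$ against $\pi$. Its incentive error is at most*
$$4\alpha+\frac2{\alpha R}+\xi$$
*in each of the following cases:*

1. *as a strong mediator, if every $U_{i,t,c}$ is $\xi$-controlled;*
2. *as a weak mediator, if $\pi$ selects Nash equilibria and every $\max_cU_{i,t,c}$ is $\xi$-controlled.*

*Proof.* Condition on $\rho$ and $\hat\tau$, and let $D=d(\tau,\hat\tau)$. The pairs $(\tau_i,a_i)$ and $(\hat\tau_i,\hat a_i)$ agree for all but $D$ players. Hence
$$W(\tau,a)\ge W(\hat\tau,\hat a)-\lambda D-D/n.$$
Also $v(\hat\tau)\ge q\alpha\ge v(\tau)-\alpha$. Lemma 2 gives $\lambda\,\mathbb ED\le2\alpha$, so the welfare loss is at most $5\alpha$.

Fix a player $i$ and write $U_c=U_{i,\tau_i,c}$. Suppose for the moment that the others play $\hat a_{-i}$. Then she cannot gain by changing her suggestion. If $\hat\tau_i=\tau_i$, this holds because $\pi(\hat\tau)$ is a correlated equilibrium, and otherwise it holds by Step 5. Replacing $\hat a_{-i}$ by $a_{-i}$ changes each payoff by at most $\lambda D$. So disobedience after a truthful report gains at most $4\alpha$, and good behavior earns at least
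$$\mathbb E\max_cU_c(\hat\tau)-2\alpha.\tag{1}$$

Any other report produces a profile $\tau'$ with $d(\tau,\tau')\le1$. Write $\mathbb E'$ for expectations in that run. Using the same $\rho$ in both runs, Lemma 2 shows that every $\xi$-controlled $h$ satisfies
$$\mathbb E'h(\hat\tau)\le\mathbb Eh(\hat\tau)+\frac2{\alpha R}+\xi.\tag{2}$$

Opting out and playing $c$ earns at most $\mathbb E'U_c(\hat\tau)+2\alpha$. Together with (1) and (2), this proves the first case.

In the second case, the suggestions are independent given $\hat\tau$. Whatever the player reports, and however she uses her suggestion, she therefore earns at most $\mathbb E'\max_cU_c(\hat\tau)+2\alpha$. Apply (1) and (2) again. $\square$

## 4 Strong Mediators for Games with Short Summaries

We take the regularizer to be the entropy of the summary. Given a lottery $\nu$, an *$s$-sample* is generated as follows. Draw one profile $\hat\tau\sim\nu$. Then, independently for $r=1,\dots,s$, draw a seed $\omega_r$ and a profile $\hat a^r\sim\pi(\hat\tau)$, and record $\omega_r$ and $Z_r=z(\omega_r,\hat a^r)$. Using natural logarithms, let
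$$H_s(\nu)=H(Z_1,\dots,Z_s\mid\omega_1,\dots,\omega_s)\in[0,sB].$$
This is a continuous, concave function of $\nu$.

**Lemma 4.** *For every bounded function $\psi$ of an $s$-sample,*
$$|\mathbb E_\nu\psi-\mathbb E_{\nu'}\psi|\le2\sqrt{J_{H_s}(\nu,\nu')\,\big(\mathbb E_\nu\psi^2+\mathbb E_{\nu'}\psi^2\big)}.$$

*Proof.* Fix the seeds, and let $p,p'$ be the probabilities of one value of $(Z_1,\dots,Z_s)$ under $\nu,\nu'$. We may ignore values with $p+p'=0$. Put $x=(p-p')/(p+p')$. This value contributes
$$\frac{p+p'}4\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]\ge\frac{(p-p')^2}{4(p+p')}$$
to the Jensen gap, because the bracket is at least $x^2$ (compare Topsøe, 2000). Now write
$$(p-p')\psi=\frac{p-p'}{\sqrt{p+p'}}\cdot\sqrt{p+p'}\,\psi,$$
sum over values, average over seeds, and apply Cauchy–Schwarz. $\square$

**Theorem 5.** *Consider a $\lambda$-large game with a $B$-bit summary, and any selection rule $\pi$. There is a strong mediator whose incentive error and welfare loss against $\pi$ are both at most $14(\lambda B)^{1/3}$.*

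*Proof.* Let $\eta_0=(\lambda B)^{1/3}$, so that $\eta_0\ge\lambda$. Run SELECT with $\Phi=H_1/B$ and $R=\lceil\eta_0/\lambda\rceil$. Then
$$\eta_0\le\alpha\le2\eta_0,\qquad B/R\le\eta_0^2,\qquad 2/(\alpha R)\le2\eta_0.\tag{3}$$

Suppose $J_\Phi(\nu,\nu')\le1/R$, that is, $J_{H_1}(\nu,\nu')\le B/R$. Apply Lemma 4 to $\psi=g_i(t,c,\omega_1,Z_1)-\frac12$. Its expectations differ by at most $\sqrt{2B/R}$. By Definition 1, $U_{i,t,c}$ is therefore $\xi$-controlled with
$$\xi=2\lambda+\sqrt{2B/R}\le4\eta_0.$$
Theorem 3 and (3) finish the proof. $\square$

## 5 Weak Mediators for Games with Short Summaries

A player who lies still receives a suggestion, and may learn from it which equilibrium was drawn. We must therefore control the value of her best response, which is a nonlinear function of the law of the summary. One long sample would estimate it well, but would have too much entropy. We use all sample lengths at once instead.

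**Theorem 6.** *Consider a $\lambda$-large game with at most $k$ actions and a $B$-bit summary, and any rule $\pi$ that selects Nash equilibria. Let $\kappa=\ln(2k)$ and $L=1+\lceil\log_2(1/\lambda)\rceil$. There is a weak mediator whose incentive error and welfare loss against $\pi$ are both at most $21(\lambda B\kappa L^2)^{1/3}$.*

*Proof.* Let $B'=B\kappa L^2$ and $\eta_0=(\lambda B')^{1/3}$. We may assume $\eta_0\le1$. Run SELECT with
$$R=\lceil\eta_0/\lambda\rceil,\qquad\Phi=\frac1L\sum_{\ell=0}^{L-1}\frac{H_{2^\ell}}{2^\ell B}.$$
Then (3) holds with $B'$ in place of $B$. Suppose $J_\Phi(\nu,\nu')\le1/R$, and write $J_\ell$ for the Jensen gap of $H_{2^\ell}$. We have
$$\sum_\ell2^{-\ell}J_\ell\le LB/R.\tag{4}$$

Fix $i$ and $t$, and define
$$M_s=\max_c\frac1s\sum_{r=1}^sg_i(t,c,\omega_r,Z_r),\qquad M_\infty(\hat\tau)=\max_c\mathbb E[g_i(t,c,\omega_1,Z_1)\mid\hat\tau].$$
Given $\hat\tau$, Hoeffding's inequality and a union bound give
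$$\Pr[(M_s-M_\infty)^2>x]\le\min\{1,2ke^{-2sx}\}.$$
Integrating over $x$ shows that $\mathbb E(M_s-M_\infty)^2\le(\kappa+1)/2s\le\kappa/s$ under every lottery.

Let $\psi_0=M_1$, and let $\psi_\ell=M_{2^\ell}-M_{2^{\ell-1}}$ for $\ell\ge1$. Each $\psi_\ell$ is a function of a $2^\ell$-sample and satisfies $\mathbb E\psi_\ell^2\le6\kappa2^{-\ell}$. For $\ell\ge1$ this follows from the triangle inequality, and for $\ell=0$ from $M_1\le1$. By Lemma 4, Cauchy–Schwarz and (4),
$$|\mathbb E_\nu M_{2^{L-1}}-\mathbb E_{\nu'}M_{2^{L-1}}|\le\sum_\ell2\sqrt{12\kappa\,2^{-\ell}J_\ell}\le7\sqrt{\kappa L^2B/R}\le7\eta_0.$$

Replacing $M_{2^{L-1}}$ by $M_\infty$ changes each expectation by at most $\sqrt{\kappa\lambda}\le\eta_0$. Replacing $M_\infty$ by $\max_cU_{i,t,c}$ changes each by at most $\lambda\le\eta_0$. So $\max_cU_{i,t,c}$ is $11\eta_0$-controlled, and Theorem 3 applies. $\square$

**Remark 7.** Given $\hat\tau$, the suggestions form a $2\lambda\,d(\tau,\hat\tau)$-approximate Nash equilibrium of the true game, and this error has mean at most $8\eta_0$. The equilibrium is pure if $\pi$ is. In congestion games with $m$ fixed, the error vanishes whenever $\sigma\to0$ and $n\to\infty$. The bound of Kearns et al. requires $\sigma=o(1/\sqrt n)$.

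## 6 Lower Bounds

The bounds in this section hold regardless of running time. They also allow the mediator to treat an opt-out however it likes, including by trying to punish it.

### 6.1 General Large Games

**Theorem 8.** *For every sufficiently large $n$ and every $\eta\in(0,1]$, there is a $1/n$-large game with $n$ players, two actions and at most two types per player, such that:*

1. *every type profile has a strict pure Nash equilibrium of welfare at least $1/50$;*
2. *every strong mediator with incentive error at most $\eta$ has expected welfare at most $9\sqrt\eta+1/n$ on a uniformly random type profile.*

*Proof.* Let $m=\lceil n/10\rceil$, $D=\lfloor m/4\rfloor$ and $\gamma=\sqrt\eta$. By the Gilbert–Varshamov bound, there is a binary linear code of length $n$, dimension $m$ and minimum distance at least $n/4>2D$. View it as a set $\mathcal C\subseteq\{\pm1\}^n$. Order the coordinates so that each string of $m$ signs begins exactly one codeword.

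Actions are signs. Let $w(a)$ be a nearest codeword to $a$, and set
$$\phi(a)=\frac{\max\{0,\,D-d(a,\mathcal C)\}}n,\qquad f_i(a)=\phi(a)\,w_i(a).$$
The balls of radius $D$ around codewords are disjoint, so one action changes $\phi$ or $f_i$ by at most $1/n$.

Each player $j>m$ has one type and payoff $\phi(a)$. Each player $i\le m$ has a type $\tau_i\in\{\pm1\}$ and payoff
$$u_i=\frac\gamma4\big[2-(1-\tau_ia_i)\phi(a)-\tau_if_i(a)\big]\in[0,\gamma].$$
The game is $1/n$-large.

Consider the codeword that begins with $\tau$. A deviation by $j>m$ lowers $\phi$. A deviation by $i\le m$ lowers her bracket from $2-D/n$ to $2-3(D-1)/n$. So this codeword is a strict equilibrium. Its welfare is at least $(1-m/n)D/n$, which exceeds $1/50$ for large $n$.

Now draw $\tau$ uniformly, and suppose that player $i\le m$ opts out and plays $a_i=\tau_i$. The others' actions are then independent of $\tau_i$, so
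$$\mathbb E[\tau_if_i(\tau_i,a_{-i})]=\tfrac12\mathbb E[f_i(1,a_{-i})-f_i(-1,a_{-i})]\le\frac1{2n}.$$
This deviation gains at most $\eta$. Hence, under good behavior,
$$\mathbb E\big[\phi(a)\,(1-\tau_ia_i+\tau_iw_i(a))\big]\le\frac{4\eta}\gamma+\frac1{2n}.$$

The factor in parentheses equals $1$ when $a_i=w_i(a)$, and is at least $-1$ otherwise. When $\phi(a)>0$, we have $a_i=w_i(a)$ for at least three quarters of the players $i\le m$. Averaging over these $m$ players gives $\mathbb E\phi\le8\eta/\gamma+1/n$. Expected welfare is at most $\gamma+\mathbb E\phi$. $\square$

### 6.2 Games with Short Summaries

Call a mediator *$\eta$-efficient* if, at every type profile, its expected welfare is at least that of every pure Nash equilibrium, minus $\eta$. This asks less than competing with the best Nash or correlated equilibrium.

**Theorem 9.** *There is a constant $c_0>0$ such that the following holds for all sufficiently large $n$ and all integers $B,Q\ge1$. For each part below, there is an $n$-player pairwise matching game with a $B$-bit summary, at most two types per player, and the stated property.*

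*(a) There are at most $2^B$ actions, and every $\eta$-efficient strong mediator with incentive error at most $\eta$ has*
$$\eta\ge c_0\min\{1,(B/n)^{1/3}\}.$$

*(b) There are at most $\max\{2^B,2^{Q+1}\}$ actions, and every $\eta$-efficient weak mediator with incentive error at most $\eta$ has*
$$\eta\ge c_0\min\{1,(BQ/n)^{1/3}\}.$$

*(c) There are at most $2^B$ actions. If an $\eta$-efficient mediator outputs an $\eta$-correlated equilibrium at every profile, and is $(\varepsilon,\delta)$-jointly differentially private with $\varepsilon+\delta\le2^{-12}/Q$, then*
$$\eta\ge c_0\min\{1,(BQ/n)^{1/3}\}.$$

*If we allow any $1/n$-large game with a $B$-bit summary and at least $n$ players, then two actions suffice in (a) and (c), and $2^{Q+1}$ actions suffice in (b).*

For small $\lambda$, part (a) shows that Theorem 5 is tight for all $B$ and $k$. Parts (a) and (b) show the same for Theorem 6, up to its factor $L^{2/3}$.

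We sketch part (a) here and give the full proof in Appendix A. There are $m$ volunteers, and each one who works raises welfare by about $1/n$. The remaining players form a crowd, which can make resting unpleasant for a volunteer if it knows her type. With $B$ bits per member, the crowd can put pressure of order $\sqrt{B/m}$ on all the volunteers at once, and no more. A mediator that makes nearly all of them work must use this pressure, and a volunteer escapes it by opting out. So either welfare falls by order $m/n$, or opting out gains order $\sqrt{B/m}$. These two quantities balance at $(B/n)^{1/3}$.

## 7 Discussion

### 7.1 The Value of Verification

In pairwise matching games, $B$ is essentially $\log_2k$. Theorems 5, 6 and 9 give the following.

**Corollary 10.** *For large $n$, consider pairwise matching games with $n$ players and at most $k$ actions. Count the larger of incentive error and welfare loss. The optimal worst-case error of a strong mediator, against the best correlated equilibrium, is $\Theta(\min\{1,(\log k/n)^{1/3}\})$. That of a weak mediator, against the best Nash equilibrium, is $\min\{1,(\log^2k/n)^{1/3}\}$ up to a factor $O(\log^{2/3}n)$.*

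For the lower bounds, take $B=\lfloor\log_2k\rfloor$ and $Q=B-1$. When $k<4$, use part (a) for both.

Thus, when $\log_2 k\ge\sqrt n$ and $\log k=o(n)$, a strong mediator can always match the best equilibrium with vanishing error, while in some games a weak mediator cannot.

### 7.2 The Cost of Privacy

Kearns et al. show that an $(\varepsilon,\delta)$-jointly private mediator that outputs an $\eta$-correlated equilibrium has incentive error at most $\eta+\varepsilon+\delta$. Apply Theorem 9(c) with $Q=\lceil(n/B)^{1/4}\rceil$. In the resulting game, every such mediator that is also $\eta$-efficient has
$$\eta+\varepsilon+\delta=\Omega\big(\min\{1,(B/n)^{1/4}\}\big).$$
Indeed, either $\varepsilon+\delta>2^{-12}/Q$, or the theorem bounds $\eta$. So no private algorithm, combined with that reduction, attains the rate of Theorem 5.

### 7.3 Mediation Without a Welfare Target

The threshold for strong mediators in matching games does not move if the designer accepts any equilibrium. Appendix B proves the following.

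**Proposition 11.** *For integers $1\le B\le n/2$, there is an $n$-player pairwise matching game with at most $2^B$ actions in which every strong mediator has incentive error at least $\frac1{34}\sqrt{B/n}$.*

With Theorem 5, this shows that all pairwise matching games admit strong mediators with vanishing error if and only if $\log k=o(n)$.

We do not determine the exact rate without a welfare target. For matching games it lies between $(\log k/n)^{1/2}$ and $(\log k/n)^{1/3}$. For general games, our results do not decide whether $n^{-1/4}$ can be improved. We also leave open whether the factor $L^{2/3}$ in Theorem 6 is needed, and for which games our rates can be reached in polynomial time.

## Appendix A: Proof of the Matching Lower Bounds (Theorem 9)

Both appendices use the fact that a sum of $s$ independent uniform signs has expected absolute value at least $\sqrt{s/2}$ (Szarek, 1976).

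### A.1 A Dictionary of Sign Vectors

**Lemma 12.** *Let $B,G,K\ge1$ be integers, let $\theta=1/(2\sqrt G)$, and suppose $N\ge2000\,G(K+\ln(BG))$. There are vectors $h_{s,w}\in\{\pm1\}^N$, indexed by slots $s\in[G]$ and words $w\in\{\pm1\}^K$, for which the functions $f_{s,w}(y)=\langle h_{s,w},y\rangle/N$ have two properties.*

1. *All but a $2^{-11}/B$ fraction of sequences $(w_1,\dots,w_G)$ are encodable. This means that some $y\in\{\pm1\}^N$ satisfies $f_{s,w_s}(y)\ge\theta$ and $|f_{s,w}(y)|\le\theta/4$ for all $s$ and all $w\ne w_s$.*
2. *For all $y\in\{\pm1\}^N$ and $\mu\in[0,1]^G$,*
$$\frac1G\sum_s\mu_s\max_w|f_{s,w}(y)|\le4\theta\Big(\frac1G\sum_s\mu_s\Big)^{1/2}.$$

*Proof.* Choose all entries independently and uniformly.

Fix a sequence, and let $y$ be the coordinatewise sign of $\sum_sh_{s,w_s}$, with ties set to $1$. Each $f_{s,w}(y)$ is an average of $N$ independent signs. Its mean is zero if $w\ne w_s$. If $w=w_s$, symmetry across slots shows that its mean is at least $\sqrt{G/2}/G=\sqrt2\,\theta$. By Hoeffding's inequality, the probability that some $f_{s,w}(y)$ is more than $\theta/4$ from its mean is at most
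$$2G\,2^Ke^{-N/(128G)}\le2^{-13}/B.$$
By Markov's inequality, the first property holds with probability at least $3/4$.

Next fix a nonempty set $S\subseteq[G]$, with a word $w_s$ and a sign $\zeta_s$ for each $s\in S$. The variable
$$\frac1N\Big\|\sum_{s\in S}\zeta_sh_{s,w_s}\Big\|_1$$
has mean at most $\sqrt{|S|}$. It depends on $|S|N$ independent signs, each of which moves it by at most $2/N$. By McDiarmid's inequality, it exceeds $2\sqrt{|S|}$ with probability at most $e^{-N/2}$. There are at most $(2^{K+1}+1)^G\le e^{2KG}$ choices. So with probability at least $3/4$,
$$\sum_{s\in S}\max_w|f_{s,w}(y)|\le2\sqrt{|S|}\qquad\text{for all }S\text{ and }y.$$
To obtain the second property, put each $s$ in $S$ with probability $\mu_s$ and apply Jensen's inequality. $\square$

### A.2 The Games

For part (a), set $Q=1$. Set $K=1$ for parts (a) and (c), and $K=Q$ for part (b). Let $x=BQ/n$, and let $x_0$ be a sufficiently small absolute constant.

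We may assume $x\le x_0$. Otherwise, decrease $B$ or $Q$ one unit at a time until $x_0/2\le x\le x_0$. This preserves all the hypotheses and affects only $c_0$. It now suffices to prove $\eta=\Omega(x^{1/3})$.

Let $G=\lceil x^{-2/3}\rceil$, $m=BGQ$ and $N=n-m$. Then both $m/n$ and $\theta$ are $\Theta(x^{1/3})$. For small $x_0$ we have $N\ge n/2$ and $\theta\le2^{-14}$. Lemma 12 applies, because
$$N/G\ge\tfrac14BQ\,x^{-1/3}\qquad\text{and}\qquad K+\ln(BG)\le BQ\,(2+\ln G).$$

**The players.** There are $m$ *volunteers*, arranged in blocks $(b,s)\in[B]\times[G]$ of size $Q$. Each has a type in $\{\pm1\}$ and either works or rests. The other $N$ players form the *crowd*. Each crowd member has a single type and chooses one column of a matrix $y\in\{\pm1\}^{B\times N}$. Her payoff is the number of working volunteers divided by $n$.

For volunteer $i$ in block $(b,s)$, write $f_i(w)=f_{s,w}(y_b)$, where $y_b$ is row $b$, and let $f_i^*=\max_w|f_i(w)|$. Her payoff is $\frac12+\frac1{20}V_i$, where the *score* $V_i$ is defined as follows.

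*Parts (a) and (c).* Working scores $-\theta/4$. Resting scores $-\tau_i\,(f_i(1)-f_i(-1))/2$.

*Part (b).* The volunteer also names a word $w\in\{\pm1\}^K$. If she is the $r$th member of her block, say that $w$ *fits* her type when its $r$th letter is $\tau_i$. Her score is:

| | $w$ fits | $w$ does not fit |
|---|---|---|
| work | $f_i(w)-\theta$ | $-\theta$ |
| rest | $0$ | $4f_i(w)-\theta$ |

Since $n/N\le2$, each score is an average over the $n$ players of pairwise terms in $[-10,10]$. So these are pairwise matching games. A $B$-bit summary picks a uniform player and reveals her column if she is in the crowd, or whether she works if she is a volunteer.

**The prior.** Give each block an independent uniform word. In parts (a) and (c), its single letter is the type of every member of the block. In part (b), its $r$th letter is the type of the $r$th member.

Let $\overline{\mathbb E}$ denote expectation over this prior, the mediator's randomness under good behavior, and a uniformly chosen volunteer $i$. Lemma 12 and Jensen's inequality show that any random weights $\mu_i\in[0,1]$ satisfy
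$$\overline{\mathbb E}[\mu_if_i^*]\le4\theta\sqrt{\overline{\mathbb E}\mu_i}.\tag{5}$$

### A.3 Efficiency Forces Almost Everyone to Work

Call a profile *good* if the word sequence of every row is encodable. A profile is good with probability at least $1-2^{-11}$.

At a good profile, let the crowd play the encoding of each row. Let every volunteer work, and in part (b) name her block's word. This is a pure Nash equilibrium:

- Crowd members cannot affect their own payoffs.
- In parts (a) and (c), resting scores at most $-3\theta/8$, which is less than working.
- In part (b), the prescribed action scores at least zero, and every other action scores at most zero.

Every score in this equilibrium is at least $-\theta/4$.

At any action profile we have $V_i\le4f_i^*$, so by Lemma 12 the average score is at most $16\theta$. The volunteers' average payoff can therefore exceed its equilibrium value by at most $\theta$. Volunteers make up at most a fraction $m/n$ of the population, and the crowd makes up at least half. If the mediator makes an expected fraction $p(\tau)$ of volunteers work at a good profile $\tau$, then $\eta$-efficiency gives
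$$\eta\ge\frac mn\Big(\frac{1-p(\tau)}2-\theta\Big).$$

If $\eta>2^{-14}m/n$, we are done. Otherwise $1-p(\tau)\le2^{-12}$ at every good profile. The overall probability $p$ that a volunteer works then satisfies
$$1-p\le2^{-10}.\tag{6}$$
By (5) and (6),
$$\overline{\mathbb E}\big[f_i^*\,\mathbf 1\{i\text{ rests}\}\big]\le\theta/8.\tag{7}$$

### A.4 The Deviations

No permitted deviation can raise an expected score by more than $20\eta$. In each part we deduce that $\eta=\Omega(\theta)$.

*Part (a).* By (6) and (7), good behavior has average score
$$\overline{\mathbb E}V_i\le-p\theta/4+\theta/8\le-\theta/10.\tag{8}$$
Since $Q=1$, types are independent. If volunteer $i$ opts out, then $y$ is independent of $\tau_i$, so resting has expected score zero. Hence $20\eta\ge\theta/10$.

*Part (b).* Let
$$X=\overline{\mathbb E}\big[f_i(w)\,\mathbf 1\{i\text{ is told to work and name a word }w\text{ that fits}\}\big].$$
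Suggestions to work contribute $X-p\theta$ to the average score. A volunteer can replace all of them by an action that scores zero, so
$$X\ge p\theta-20\eta.$$
By (7), good behavior has average score at most $X-p\theta+\theta/2$.

Now let a volunteer report $-\tau_i$. If she is told to work and name a word that fits her report, she names that word and rests. The word does not fit her true type, so she scores $4f_i(w)-\theta$. After any other suggestion, she takes an action that scores zero.

Types are independent and uniform, so the reported profile has the same law as the true one. This deviation therefore has average score at least $4X-\theta$, and
$$4X-\theta\le X-p\theta+\theta/2+20\eta.$$
Substituting the lower bound on $X$ gives $80\eta\ge(4p-\frac32)\theta\ge2\theta$.

*Part (c).* Inequality (8) still holds. Reversing the common type of a block changes $Q$ reports, so it changes the law of $y$ by at most $Q(\varepsilon+\delta)\le2^{-12}$ in total variation. Let $\mu_i=|\mathbb E[\tau_i\mid y]|$. Its mean is the total variation distance between the laws of $y$ given $\tau_i=1$ and given $\tau_i=-1$, so $\mathbb E\mu_i\le2^{-12}$.

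By (5), reporting truthfully and always resting has average score at least
$$-\overline{\mathbb E}[\mu_if_i^*]\ge-\theta/16.$$
The output is an $\eta$-correlated equilibrium, so $20\eta\ge\theta/10-\theta/16$.

*Fewer actions.* For the last sentence of the theorem, replace each crowd member by $B$ players who each choose one entry of her column and receive her payoff. The game remains $1/n$-large and has the same summary. The crowd's share of the population does not fall, and the volunteers' share does not rise. Every step above is unchanged. $\square$

## Appendix B: Proof of Proposition 11

Let $s=\lfloor n/2B\rfloor$, so that $s\ge n/4B$. There are $m=Bs\le n/2$ *senders*, in $B$ groups of size $s$. Sender $i$ belongs to group $b(i)$, and her type $\tau_i$ and action $a_i$ are signs. Each of the other $n-m$ players, indexed by $j$, chooses $y_j\in\{\pm1\}^B$. Payoffs are $\frac12+V/4$, with scores
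$$V_i=\tau_ia_i-\frac1n\sum_j\tau_i\,y_{j,b(i)},\qquad V_j=\frac1n\sum_ia_i\,y_{j,b(i)}.$$
This is a pairwise matching game. Draw the types independently and uniformly. Let $\eta$ be the incentive error, and put $\eta'=4\eta$.

A sender can always play her type, so $\mathbb E|a_i-\tau_i|\le\eta'$. Let $T_j=\frac1n\sum_i\tau_iy_{j,b(i)}$. Whatever player $j$ does with her suggestion, $\mathbb ET_j$ is within $\eta'/2$ of her expected score. At each profile, one available deviation plays the majority type of each group. Hence, under good behavior,
$$\mathbb ET_j\ge\frac Bn\sqrt{s/2}-2\eta'\ge\sqrt{B/8n}-2\eta'.$$

A sender who opts out and plays her type has expected score $1$. So under good behavior, $\mathbb E\frac1n\sum_j\tau_iy_{j,b(i)}\le\eta'$. Summing over senders gives $\sum_j\mathbb ET_j\le m\eta'$. This sum has at least $m$ terms, so some $j$ has $\mathbb ET_j\le\eta'$. Therefore $\sqrt{B/8n}\le3\eta'=12\eta$, which proves the claim. $\square$
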